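# How many users can one adversary mislead? Optimal warning mechanisms and their design

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online social network (OSN) can help its users recognise a fake post by showing a warning computed from earlier tags. We study an adversary who watches the warnings and inserts arbitrary tags at arbitrary times, but cannot alter the tags of others. How many mis-tags by honest users must each inserted tag cause, in expectation and up to an overhead $o(n)$ in the total number $n$ of tags?

We answer this exactly for finitely many post types and tags, and any known continuous response function on a compact set of warnings. The answer is a condition on a single tag. It is attained by a mechanism that knows neither $n$ nor the size of the attack. For the polynomial response of Agarwal and Kavitha, with likelihood ratio $\Delta$, the best ratio valid for both real and fake posts is $1/(\sqrt\Delta-1)$. Only $O(\log n)$ users then mis-tag when there is no attack. We also prove that, for binary tags with a bounded likelihood ratio, no mechanism based only on the numbers of fake and real tags attains any finite ratio.

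## I. Introduction

A warning built from crowd signals is a feedback loop. Tags move the warning, and the warning moves later tags. The loop can turn a slight innate ability to spot fake posts into a clear verdict, but it amplifies forged tags too.

Such warning mechanisms were introduced in [1]. Agarwal and Kavitha [2] added a participation game and adversarial users. They gave sufficient conditions for $(\theta,\delta)$-success, in which at least a fraction $\theta$ of the non-adversarial users flag a fake post and at most a fraction $\delta$ flag a real one. The mechanisms of [3] compensate for adversaries who tag every post as real. In [2], [3], and in the cascade model of [4], adversarial users arrive at random and their tags are fixed in advance. This leaves open what a warning can achieve against an opponent who chooses when and how to act.

Strategic attacks have been studied in related settings. For bandits [5] and product rankings [6], the regret bounds are linear in the attack size up to constants or logarithms. Sharp certificates against forged votes appear in [7], where the platform does not steer the honest votes. The methods of [8], [9] learn the credibility of individual users, whereas our tags are anonymous.

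Our setting differs from [2] in three ways: (i) the adversary is adaptive, (ii) the size of its attack may be unknown, and (iii) we optimise over all mechanisms. We call the expected number of honest mis-tags per inserted tag the *leverage*. Under the finiteness and continuity assumption (P) below, we obtain the following.

- Theorem 1 characterises the leverages attainable with overhead $o(n)$. Theorem 2 deduces the exact region of $(\theta,\delta)$-success when the expected fraction of adversarial tags is bounded.
- Theorem 3 shows that, for binary tags with a bounded likelihood ratio, finite leverage is impossible from the tag counts alone. This includes every warning that is a function of the fraction of fake tags, as in [2].
- Theorems 4–6 give closed forms for polynomial and logit responses.

Several tools are borrowed. Theorem 1 follows the pattern of Blackwell's approachability theorem [10], and its converse uses overlapping contamination neighbourhoods, as in [11]. The mechanism treats tags as bets. That manipulators subsidise informed bettors is known from prediction markets [12]. The problem of setting the odds is online bookmaking, solved for a known horizon in [13], [14]. We need a data-dependent bound for it, and obtain one by the adaptive log-barrier method of [15], followed by a self-bounding argument as in [16]. The proof of Theorem 3 is a discrete relative of the classical length–area method.

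## II. System Description

A post has an actuality $u\in\mathcal U$, unknown to the OSN, with $K:=|\mathcal U|\ge2$. A non-adversarial user ($na$-user) who sees the warning $\omega\in\Omega$ gives the tag $i\in\mathcal T$ with probability (w.p.) $r_u(i|\omega)$. We call $r$ the *response function*. Showing $\omega$ to this user causes a loss $\ell_u(\omega)\in\mathbb R$. We assume:

**(P)** The sets $\mathcal U,\mathcal T$ are finite, and $\Omega$ is a compact metric space. The functions $r_u(i|\cdot)$ and $\ell_u(\cdot)$ are continuous and known to the OSN.

The main example is the *binary model*. Here $\mathcal U=\mathcal T=\{R,F\}$ (real and fake), and the loss is the probability of a mis-tag:
$$x(\omega):=r_R(F|\omega),\quad y(\omega):=r_F(F|\omega),\quad \ell_R=x,\quad \ell_F=1-y .$$

We take participation as settled. In the game of [2], a flat bonus above the cost of reading the warning makes reading it dominant. Any fixed share of users who ignore the warning can also be absorbed into $r$.

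### A. Objectives of the OSN

The OSN wants a post that is not attacked to be tagged correctly by almost everyone. On an attacked post, it wants the damage to be the smallest possible multiple of the size of the attack. The next section makes this precise.

## III. Tagging game with the adversary

At epoch $k=1,2,\dots$ the OSN displays a warning $\omega_k$. A *mechanism* is any rule, possibly randomised, that chooses $\omega_k$ from the earlier tags and its own earlier choices.

The adversary knows $u$, the mechanism, the entire past and $\omega_k$. It then either inserts a tag of its choice or lets the next $na$-user tag. In the second case, the tag has conditional law $r_u(\cdot|\omega_k)$. The OSN sees the tag, but not who gave it.

Among the first $n$ epochs, let $M_n$ be the number of inserted tags, and let $N_n:=n-M_n$. Let $L_n$ be the sum of $\ell_u(\omega_k)$ over the epochs of $na$-users. In the binary model, $E_u[L_n]$ is the expected number of $na$-users who mis-tag a $u$-post.

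**Definition 1.** Let $\lambda\in(0,\infty)^K$. A mechanism has *leverage* $\lambda$ with *overhead* $\phi(n)$ if, for every $u$ and every adversary,
$$E_u[L_n]\le\lambda_uE_u[M_n]+\phi(n).\tag{1}$$

**Definition 2.** Let $\mu_a\in(0,1)$ and $\rho:=\mu_a/(1-\mu_a)$. The levels $(d_u)$ are *attainable* if there are mechanisms, one for each $n$, such that
$$E_u[L_n]\le d_uE_u[N_n]+o(n)\quad\text{for every }u,$$
uniformly over adversaries with $E_u[M_n]\le\mu_an$. In the binary model, the levels $d_F=1-\theta$ and $d_R=\delta$ define *$(\theta,\delta)$-success*.

The budget in Definition 2 holds in expectation, so the adversary may concentrate its accounts on some posts. Constants in $O(\cdot)$ and $\Omega(\cdot)$ never depend on $n$ or on the adversary. Throughout, $n\ge2$.

## IV. Analysis and Design

We first construct prices for the actualities, and then convert the prices into warnings. All proofs are in the Appendix.

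### A. Price dynamics

At epoch $k$ the OSN holds a strictly positive probability vector $\pi_k$ on $\mathcal U$, the *price*. It converts the $k$-th tag into a guess $G_k\in\mathcal U$, which it records as a fictitious unit bet. If the actuality is $v$, this bet gains
$$\xi_k(v):=\frac{1_{\{G_k=v\}}}{\pi_k(v)}-1 .$$

Time is divided into phases $j=0,1,\dots$, and phase $j$ lasts $2^{2^j}$ epochs. At its start, set $S=0\in\mathbb R^K$, $V=0$ and $\Lambda=2^{j+2}$. At each epoch, set
$$\kappa=\sqrt{4+\frac{V}{K\Lambda}},\qquad \pi_k(v)=\frac{\kappa}{\nu-S(v)},\tag{2}$$
where $\nu>\max_vS(v)$ is the unique number for which the prices sum to one. After the guess, add $\xi_k$ to $S$, and add $\|\mathbf e_{G_k}-\pi_k\|_2^2$ to $V$. Here $\mathbf e_v$ denotes a unit vector.

**Lemma 1.** *There is an absolute constant $C_0$ such that, for every sequence of guesses, every $u$, $n$ and $\epsilon\in(0,1]$,*
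$$\sum_{k\le n}\xi_k(u)\le\epsilon\sum_{k\le n}\min\{|\xi_k(u)|,1\}+\frac{C_0K\log n}{\epsilon}.$$

Thus the crowd as a whole gains little, and an inserted tag loses at most one unit. If every $na$-user gains at least $\ell_u/\lambda_u$ on average, then (1) follows. We show next that this simple accounting is optimal.

### B. Design of the optimal mechanism

A *guessing rule* is a stochastic matrix $T$ that turns the tag $i$ into the guess $v$ w.p. $T(v|i)$. Consider the following condition on $\lambda$.

**(B)** For every strictly positive probability vector $\pi$ on $\mathcal U$, there are a warning $\omega$ and a guessing rule $T$ such that
$$\sum_i r_u(i|\omega)\,T(u|i)\ \ge\ \pi(u)\Big(1+\frac{\ell_u(\omega)}{\lambda_u}\Big)\quad\text{for all }u.\tag{3}$$

In words, one honest tag must beat a blind guess drawn from $\pi$, under every actuality, by a margin proportional to the loss.

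> **Algorithm 1** (parameter $\eta\in[0,1)$). At epoch $k$:
>
> (i) Compute $\pi_k$ by (2).
>
> (ii) Choose $(\omega_k,T_k)$ satisfying (3) for $\pi_k$, and display $\omega_k$.
>
> (iii) On receiving the tag $i$, draw $G_k$ from $T_k(\cdot|i)$. With probability $\eta$, replace it by a fixed minimiser $v_k^*$ of $\ell_v(\omega_k)/\lambda_v$.
>
> (iv) Update $S$ and $V$.

The algorithm uses neither $n$ nor any bound on the attack.

**Theorem 1.** *Assume (P), and let $\lambda\in(0,\infty)^K$.*

*(i) If (B) holds, Algorithm 1 with $\eta=0$ has leverage $\lambda$ with overhead $O(\sqrt{n\log n})$.*

*(ii) Suppose that (B) holds, that the losses are nonnegative, and that no warning has zero loss for two different actualities. Then for every $\epsilon'>0$, Algorithm 1 with a suitable $\eta$ has leverage $(1+\epsilon')\lambda$ with overhead $O(\log n)$.*

*(iii) If (B) fails, there is $\epsilon_0>0$ such that, for every $n$, every mechanism satisfying (1) has $\phi(n)\ge\epsilon_0n$. This holds even if the mechanism knows $n$.*

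Thus (B) is necessary and sufficient for overhead $o(n)$. In the binary model, the extra hypothesis in (ii) excludes only a warning under which users never err.

Since the loss in Theorem 1 is arbitrary, the theorem also settles the identification problem.

**Theorem 2.** *Assume (P). The levels $(d_u)$ are attainable if and only if, for every $\epsilon>0$, there is $\lambda\in(0,\infty)^K$ for which (B) holds with the losses*
$$\tilde\ell_u:=\ell_u-d_u-\epsilon+\rho\lambda_u .$$
*In that case, for every $\epsilon>0$, one mechanism independent of $n$ ensures the following against every adversary: w.p. 1, $L_n\le(d_u+\epsilon)N_n+o(n)$ along those $n$ with $M_n\le\mu_an$.*

### C. Mechanisms based on tallies

The price (2) depends on the order of the tags. We now show that the counts alone cannot suffice.

In the binary model, a *tally mechanism* draws each warning afresh from a law that depends only on $n$ and on the numbers of $F$-tags and $R$-tags so far. We impose no continuity or monotonicity on this dependence.

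**Theorem 3.** *In the binary model, let $y(\omega)\le\Delta x(\omega)$ for all $\omega$, where $\Delta\ge1$. If a tally mechanism satisfies (1) with $\lambda_R=\lambda_F=\lambda$ and $\phi(n)\ge1$, then*
$$\phi(n)\ \ge\ n\,e^{-16\Delta(1+\lambda)} .$$

Hence no tally mechanism has finite leverage with overhead $o(n)$. An overhead of $n^{1-\epsilon}$ forces leverage $\Omega(\log n)$.

For a warning $\omega(\beta)$ that depends on the fraction $\beta$ of $F$-tags, a simple attack does far more harm. The hypothesis below says that, on an unattacked real post, $\beta$ has no upward drift above $\delta$. The design conditions of [2] imply this when $\mu_a=0$.

**Lemma 2.** *Let $y\le\Delta x$ with $\Delta\geq 1$, and let $x(\omega(\beta))\le\beta$ for all $\beta\ge\delta$. Suppose the adversary inserts $m\geq1$ $R$-tags at the start and nothing later. Then the fraction $\beta_n$ of $F$-tags after $n\ge m$ epochs satisfies*
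$$E_F[\beta_n]\le(\delta+2/\sqrt m)\,(n/m)^{\Delta-1}.$$

Take $\Delta=1.031$, $\delta=0.31$ and $n$ large. Then one adversarial tag per million keeps the expected fraction of $F$-tags on a fake post below one half.

## V. Specific response functions

In the binary model, suppose that $x$ takes every value in $(0,1)$ and that, for some $\Delta>1$,
$$\frac{\Delta x}{1+(\Delta-1)x}\ \le\ y\ \le\ \Delta x\qquad\text{for all }\omega.\tag{4}$$
The polynomial response $\min\{c\alpha_u^a\omega^b,1\}$ of [2], on a sufficiently long interval $\Omega=[0,\bar\omega]$, has
$$y=\min\{\Delta x,1\},\qquad\Delta=(\alpha_F/\alpha_R)^a,$$
and so satisfies (4). The lower bound in (4) is the logit response, in which the warning shifts the log-odds of the tag.

**Theorem 4.** *Under these assumptions, (B) holds if and only if*
$$\Big(1+\frac1{\lambda_R}\Big)\Big(1+\frac1{\lambda_F}\Big)\le\Delta.\tag{5}$$
*If (5) holds, run Algorithm 1 with $\eta=0$, with $G_k$ equal to the tag, and with $\omega_k$ defined by*
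$$\frac{x(\omega_k)}{1-x(\omega_k)}=\frac{\lambda_R}{1+\lambda_R}\cdot\frac{\pi_k(F)}{\pi_k(R)}.\tag{6}$$
*Then, with $m:=E_u[M_n]$,*
$$E_u[L_n]\le\lambda_um+O\big(\sqrt{m\log n}+\log n\big).$$
*No mechanism has finite leverage with overhead $o(\log n)$.*

The best common leverage is therefore $1/(\sqrt\Delta-1)$. By Theorem 3, it is infinite for tally mechanisms.

Next we return to the adversary of [2], who gives only $R$-tags, but we let it choose when to give them.

**Theorem 5.** *Consider the polynomial response, and restrict the adversary in Definition 2 to $R$-tags. For $\theta,\delta\in(0,1)$, $(\theta,\delta)$-success is attainable if and only if*
$$1-\theta\ \ge\ (1-\Delta\delta)\min\Big\{1,\frac{\rho}{\Delta-1}\Big\}.\tag{7}$$

The experiments of [2] reach $\theta=0.75$ for $\mu_a$ up to $20\%$, even when the innate capacities differ by only $1\%$. Those parameters give $\Delta\le1.031$ and $\delta\le0.31$, so (7) requires $\mu_a<1.2\%$. The difference arises because the adversarial users of [2] dilute real and fake posts equally, which a strategic adversary need not do.

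Finally, we allow any number of labels and drop the knowledge of the innate capacities. Let $\mathcal T=\mathcal U$, and let a warning be a probability vector on $\mathcal U$. A user with capacity vector $\alpha\in(0,\infty)^K$ gives the tag $i$ w.p. $\alpha_i\omega_i/\sum_j\alpha_j\omega_j$. Here $L_n$ counts the mis-tags of $na$-users.

**Theorem 6.** *Let $\Gamma>1$.*

*(i) Suppose that on a $u$-post every $na$-user has $\alpha_u\ge\Gamma\alpha_i$ for all $i\ne u$. The vectors may differ between users. Display $\omega_k=\pi_k$, and let $G_k$ be the tag. Then, with $m:=E_u[M_n]$,*
$$E_u[L_n]\le\frac m{\Gamma-1}+O\big(\sqrt{Km\log n}+K\log n\big),$$
*where the constant depends only on $\Gamma$.*

*(ii) Suppose that on a $u$-post $\alpha_u=\Gamma$ and $\alpha_i=1$ for $i\ne u$. Let $0\le m\le(1-1/K)(1-1/\Gamma)n$. Then for every mechanism, some $u$ and some adversary have $E_u[M_n]\le m$ and $E_u[L_n]\ge(m-1)/(\Gamma-1)$.*

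The mechanism in (i) has no parameter to tune. It matches the leading term of the best mechanism that is told $\Gamma$, $m$ and $n$, and this term does not depend on $K$.

## VI. Conclusion

For a known response function, the least damage per inserted tag is determined by the one-tag condition (B), and a price computed from the tags attains it. For polynomial and binary logit responses the optimal leverage is explicit, and no mechanism based on tallies comes within a constant factor of it.

The results concern an adversary who inserts tags. They do not cover one who deletes or alters honest tags. The converse parts of Theorems 2 and 5 use a budget that holds in expectation. We leave open the exact region under a hard cap for each post, and the extension of Theorem 3 beyond two tags.

## VII. Appendix

**Proof of Lemma 1:** Define
$$\Phi_\kappa(S):=\max_p\Big[\langle p,S\rangle+\kappa\sum_v\log(Kp_v)\Big],$$
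where $p$ ranges over positive probability vectors. By the AM–GM inequality, $\sum_v\log(Kp_v)\le0$. Hence $\Phi_\kappa$ is non-increasing in $\kappa$, and $\Phi_\kappa(0)=0$.

For $\nu>\max_vS(v)$, write $\langle p,S\rangle=\nu-\sum_vp_v(\nu-S(v))$ and maximise over each $p_v$ separately. This gives
$$\Phi_\kappa(S)\le\nu-K\kappa+\kappa\sum_v\log\frac{K\kappa}{\nu-S(v)},\tag{8}$$
with equality for the $\nu$ of (2).

Let $z:=\mathbf e_{G_k}-\pi_k$. Then $\sum_vz_v=0$, $|z_v|/\kappa\le1/2$, and
$$\nu-S(v)-\xi_k(v)=(\nu-S(v))(1-z_v/\kappa)>0.$$
Apply (8) to $S+\xi_k$ with the same $\nu$, and use $-\log(1-t)\le t+t^2$ for $|t|\le1/2$:
$$\Phi_\kappa(S+\xi_k)-\Phi_\kappa(S)\le-\kappa\sum_v\log(1-z_v/\kappa)\le\|z\|_2^2/\kappa .$$

Consider the first $m$ epochs of a phase. Let $S_l,V_l$ be the values after its $l$-th epoch, and $\kappa_l$ the value used at that epoch. The $\kappa_l$ are non-decreasing. Since $V_l\le V_{l-1}+2$, we have $\kappa_l^2\ge V_l/(K\Lambda)$. Hence
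$$\Phi_{\kappa_m}(S_m)\le\sqrt{K\Lambda}\sum_{l\le m}\frac{V_l-V_{l-1}}{\sqrt{V_l}}\le2\sqrt{K\Lambda V_m}.$$
Now take $p=(m\mathbf e_u+\mathbf 1/K)/(m+1)$ in the definition of $\Phi$. As $S_m(v)\ge-m$ and $1+\log(m+1)\le\Lambda$,
$$\Phi_{\kappa_m}(S_m)\ge\tfrac m{m+1}S_m(u)-K\kappa_m\Lambda .$$
Further, $K\kappa_m\Lambda\le2K\Lambda+\sqrt{K\Lambda V_m}$. Therefore
$$S_m(u)\le4K\Lambda+6\sqrt{K\Lambda V_m}\le\epsilon V_m/2+22K\Lambda/\epsilon .$$

If $G_k=u$, then $\|z\|_2^2\le2(1-\pi_k(u))^2$. Otherwise, $\|z\|_2^2\le2$ and $\xi_k(u)=-1$. In both cases $\|z\|_2^2\le2\min\{|\xi_k(u)|,1\}$.

It remains to sum over the phases. If epoch $n$ lies in phase $j\ge1$, then $n>2^{2^{j-1}}$. So the values of $\Lambda$ used up to epoch $n$ sum to at most $16\log_2n$. ∎

**Proof of Theorem 1:** Fix $u$ and write $\xi_k:=\xi_k(u)$. Each $\xi_k$ takes finitely many values, so it is integrable.

(i) By (3), the conditional mean of $\xi_k$ at the epoch of an $na$-user is at least $\ell_u(\omega_k)/\lambda_u$. At any other epoch, $\xi_k\ge-1$. Lemma 1 gives
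$$E_u[L_n]/\lambda_u-E_u[M_n]\le\epsilon n+C_0K\log n/\epsilon .$$
Take $\epsilon=\sqrt{(\log n)/n}$.

(ii) For $\epsilon\in(0,1]$, define $\zeta_k:=\xi_k-\epsilon|\xi_k|$. By the definition of $\xi_k$ and Lemma 1,
$$\zeta_k=(1-\epsilon)\xi_k-2\epsilon1_{\{G_k\ne u\}}\ge-(1+\epsilon),\qquad\sum_{k\le n}\zeta_k\le\frac{C_0K\log n}\epsilon.\tag{9}$$

Put $g_v:=\ell_v(\omega_k)/\lambda_v\geq0$. The second smallest of these numbers is a positive continuous function of the warning. So there is a constant $g_0>0$ with $g_v\ge g_0$ for all $v\ne v_k^*$.

Take $\epsilon<1/3$ and $\eta=2\epsilon/(1-\epsilon)$. Consider the epoch of an $na$-user. Let $p$ be the left side of (3), and let $p'$ be the conditional probability that $G_k=u$. The conditional mean of $\zeta_k$ is
$$(1-\epsilon)\big(p'/\pi_k(u)-1\big)-2\epsilon(1-p').$$

- If $u=v_k^*$, then $p'=p+\eta(1-p)$, and so $p'/\pi_k(u)-1\ge g_u+\eta(1-p')$. The mean is at least $(1-\epsilon)g_u$.
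- If $u\ne v_k^*$, then $(1-\epsilon)p'=(1-3\epsilon)p$. The mean is at least $(1-3\epsilon)g_u-4\epsilon$, and $g_u\ge g_0$.

In both cases the mean is at least $(1-3\epsilon-4\epsilon/g_0)g_u$. By (9),
$$(1-3\epsilon-4\epsilon/g_0)\,E_u[L_n]/\lambda_u\le(1+\epsilon)E_u[M_n]+C_0K\log n/\epsilon .$$
A small enough $\epsilon$ proves the claim.

(iii) Let (B) fail at $\pi$. Denote the left and right sides of (3) by $p_u(\omega,T)$ and $t_u(\omega)$. By the minimax theorem,
$$\max_T\min_u\big[p_u(\omega,T)-t_u(\omega)\big]=\min_h\Big[Z-\sum_uh_ut_u(\omega)\Big],\qquad Z:=\sum_i\max_uh_ur_u(i|\omega),$$
where $h$ ranges over probability vectors on $\mathcal U$. This value is negative for every $\omega$. By continuity and compactness, there are $\epsilon_1>0$ and a measurable, finitely valued choice $h=h(\omega)$ for which the last bracket is at most $-\epsilon_1$. Observe that $\max_uh_u\le Z\le1$.

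Define the probability vector $q(i):=\max_uh_ur_u(i|\omega)/Z$. On a $u$-post, when $\omega$ is displayed, the adversary lets an $na$-user tag w.p. $h_u/Z$. It inserts the tag $i$ w.p. $q(i)-h_ur_u(i|\omega)/Z\ge0$. These probabilities sum to one.

The observed tag has law $q$ for every $u$. Hence the law of the sequence of warnings does not depend on $u$. Moreover, for every $\omega$,
$$\sum_u\pi(u)\Big[\frac{h_u}Z\,\frac{\ell_u(\omega)}{\lambda_u}-\Big(1-\frac{h_u}Z\Big)\Big]=\frac1Z\sum_uh_ut_u(\omega)-1\ge\epsilon_1 .$$
Averaging over the common law and summing over epochs,
$$\sum_u\pi(u)\big(E_u[L_n]/\lambda_u-E_u[M_n]\big)\ge\epsilon_1n .$$
The claim follows with $\epsilon_0=\epsilon_1\min_u\lambda_u$. ∎

**Proof of Theorem 2:** Let $\tilde L_n$ be the total loss for $\tilde\ell$. Then
$$\tilde L_n-\lambda_uM_n=L_n-(d_u+\epsilon)N_n+\lambda_u(\rho N_n-M_n).\tag{10}$$
Note also that $\rho N_n-M_n=(\mu_an-M_n)/(1-\mu_a)$.

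*Sufficiency.* By Theorem 1(i), the mean of (10) is at most $o(n)$. If $E_u[M_n]\le\mu_an$, this gives $E_u[L_n-d_uN_n]\le\epsilon n+o(n)$. Let $\epsilon$ tend to zero slowly enough with $n$.

*The almost sure claim.* Restart Algorithm 1 on consecutive blocks of lengths $j=2,3,\dots$. Let $Y_j$ be the increment of (10) over the block of length $j$, and $\bar Y_j$ its mean given the past. Then $|Y_j|=O(j)$, and $\bar Y_j\le O(\sqrt{j\log j})$ by Theorem 1(i).

The martingale $\sum_j(Y_j-\bar Y_j)/j^2$ is bounded in $L^2$. By Kronecker's lemma, $\sum_{j\le J}Y_j\le o(J^2)$ w.p. 1. These blocks contain about $J^2/2$ epochs, and an unfinished block contributes $O(J)$. So (10) is at most $o(n)$ w.p. 1.

*Necessity.* For the $n$-th mechanism and $t\in[0,1]$, let
$$f(t):=\sup\big\{E_u[L_n-d_uN_n]/n:\ E_u[M_n]\le tn\big\}.$$
This function is non-decreasing and bounded uniformly in $n$. It is concave, because the adversary can choose at random between two strategies. Hence it has a supergradient $s_{u,n}\ge0$ at $\mu_a$, bounded uniformly in $n$. By attainability, $f(\mu_a)\le o(1)$. Thus, for every adversary,
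$$E_u[L_n-d_uN_n]\le o(n)+s_{u,n}(1-\mu_a)E_u[M_n-\rho N_n].$$
Pass to a subsequence on which $s_{u,n}(1-\mu_a)\to\lambda_u^0$ for all $u$, and put $\lambda_u:=\lambda_u^0+\epsilon/\rho$. Then $\tilde\ell_u=\ell_u-d_u+\rho\lambda_u^0$. So $E_u[\tilde L_n]\le\lambda_uE_u[M_n]+o(n)$ along the subsequence. By Theorem 1(iii), (B) holds for $\tilde\ell$. ∎

**Proof of Theorem 3:** Put $C:=1+\lambda$, $\phi:=\phi(n)$ and $D:=\lfloor n/(4C)\rfloor$. If $D<4\phi$, then $n<20C\phi$ and we are done. So assume that
$$H:=\log\frac D{4\phi}\ge0.$$
Write $z=(A,B)\in\mathbb Z_+^2$ for the numbers of $F$-tags and $R$-tags, and put $|z|:=A+B$. Let $x(z),y(z)$ be the means of $x(\omega),y(\omega)$ under the law used at $z$. Then $y(z)\le\Delta x(z)$. The proof is in four steps.

*(a) Value functions.* Let $J(z)=0$ for $|z|\ge n$. For $|z|<n$, let $J(z)$ be the largest of
$$J(z+\mathbf e_1)-\lambda,\qquad J(z+\mathbf e_2)-\lambda,\qquad x(z)\big(1+J(z+\mathbf e_1)\big)+(1-x(z))J(z+\mathbf e_2).$$
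These correspond to inserting $F$, inserting $R$, and admitting an $na$-user on a real post. Clearly $J\ge0$. The adversary that always takes a maximising option obtains $E_R[L_n-\lambda M_n]=J(0)$, so $J(0)\le\phi$.

Hence $\bar U(z):=\phi+A+J(z)$ satisfies
$$\bar U(z)\ge\phi+A,\qquad\bar U(0)\le2\phi,\qquad\bar U(z+\mathbf e_i)\le\bar U(z)+C\quad(i=1,2),$$
and
$$\bar U(z)\ge x(z)\bar U(z+\mathbf e_1)+(1-x(z))\bar U(z+\mathbf e_2)\qquad\text{for }|z|<n.\tag{11}$$

*(b) Monotone envelopes.* Define $U(A,B):=\min_{A'\ge A}\bar U(A',B)$. Then $U\ge\phi+A$ and $U(0)\le2\phi$. On the square $\mathcal Q:=\{0,\dots,D\}^2$, put
$$a(z):=U(z+\mathbf e_1)-U(z),\qquad b(z):=U(z)-U(z+\mathbf e_2).$$
We claim that, on $\mathcal Q$,
$$0\le a\le C,\qquad b\ge0,\qquad xa\le(1-x)b.\tag{12}$$

Let $z'=(A',B)$ be the minimiser in $U(z)$ with the largest $A'$. The first claim follows from
$$U(z)\le U(z+\mathbf e_1)\le\bar U(z'+\mathbf e_1)\le U(z)+C.$$
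Next, $\phi+A'\le U(z)\le\bar U(z)\le2\phi+2CD$. Thus $|z'|\le\phi+3CD<n$, and (11) applies at $z'$. Since $\bar U(z'+\mathbf e_1)>\bar U(z')$, it forces $\bar U(z'+\mathbf e_2)\le\bar U(z')$. This gives $b\ge0$.

The last claim in (12) is now trivial if $a=0$. If $a>0$, then $U(z)=\bar U(z)$, and the claim follows from (11) and $\bar U\ge U$.

Repeat the construction for the fake post, with the two coordinates exchanged. It gives a function $W\ge\phi+B$ with $W(0)\le2\phi$. Its differences
$$a'(z):=W(z+\mathbf e_2)-W(z),\qquad b'(z):=W(z)-W(z+\mathbf e_1)$$
satisfy, on $\mathcal Q$,
$$0\le a'\le C,\qquad b'\ge0,\qquad(1-y)a'\le yb'.\tag{13}$$

*(c) The level lines cross.* For $z\in\mathcal Q$, define the rectangle
$$\mathcal R_z:=\big[U(z),U(z)+a(z)\big)\times\big[W(z),W(z)+a'(z)\big).$$
We claim that these rectangles cover $[2\phi,D]^2$. Fix $(s,t)$ in this square. For $A,B\in\{0,\dots,D\}$, let
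$$f(B):=\max\{A':U(A',B)\le s\},\qquad g(A):=\max\{B':W(A,B')\le t\}.$$
Since $b\ge0$, we have $U(0,B)\le2\phi\le s$, so the first set is non-empty. Since $U(A',B)\ge\phi+A'$, we have $f(B)\le D$. Using $b\ge0$ again, $f$ is non-decreasing. The same statements hold for $g$.

Therefore $g\circ f$ is a non-decreasing self-map of $\{0,\dots,D\}$, and it has a fixed point $B$. For $z=(f(B),B)$, maximality gives $(s,t)\in\mathcal R_z$.

*(d) Comparison of areas.* Let $\mathcal D:=\{(s,t):2\phi\le s,\ 2s\le t\le D\}$. Then
$$\iint_{\mathcal D}\frac{ds\,dt}{st}=\frac{H^2}2 .$$
Take $(s,t)\in\mathcal R_z\cap\mathcal D$, so that $s/t\le1/2$.

- If $y(z)\le s/t$, then (13) gives $a'\le2(s/t)b'$. Hence $aa'/(st)\le2Cb'/t^2\le2Cb'/W(z)^2$.
- Otherwise $x(z)\ge s/(\Delta t)$, and (12) gives $a\le\Delta(t/s)b$. Hence $aa'/(st)\le\Delta Cb/s^2\le\Delta Cb/U(z)^2$.

As $\mathcal R_z$ has area $aa'$, step (c) yields
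$$\frac{H^2}2\le\sum_{z\in\mathcal Q}\Big(\Delta C\,\frac{b(z)}{U(z)^2}+2C\,\frac{b'(z)}{W(z)^2}\Big).$$
Now $b(z)/U(z)^2\le1/U(z+\mathbf e_2)-1/U(z)$, which telescopes in $B$. Thus
$$\sum_{z\in\mathcal Q}\frac{b(z)}{U(z)^2}\le\sum_{A=0}^D\frac1{\phi+A}\le1+\log(1+D/\phi)\le H+3 .$$
The same bound holds for the sum of $b'/W^2$. So $H^2/2\le3\Delta C(H+3)$, which implies $H\le12\Delta C$. Finally,
$$n\le8CD=32C\phi e^H\le\phi e^{16\Delta C}.\qquad∎$$

**Proof of Lemma 2:** Let $\epsilon=m^{-1/2}$ and
$$\psi(\beta):=\delta+\epsilon+\int_0^\beta\min\{1,(t-\delta)^+/\epsilon\}\,dt .$$
Then $\psi(\beta)\ge\beta$. The derivative $\psi'$ takes values in $[0,1]$, vanishes on $[0,\delta]$, and is $(1/\epsilon)$-Lipschitz.

For $k\ge m$, we have $|\beta_{k+1}-\beta_k|\le1/k$. When $\beta_k\ge\delta$, the conditional mean of this increment is at most $(\Delta-1)\beta_k/(k+1)$. By Taylor's formula,
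$$E_F[\psi(\beta_{k+1})]\le\Big(1+\frac{\Delta-1}{k+1}\Big)E_F[\psi(\beta_k)]+\frac1{2\epsilon k^2}.$$
Iterating from $\beta_m=0$ gives $E_F[\beta_n]\le(n/m)^{\Delta-1}\big(\delta+\epsilon+1/(\epsilon m)\big)$. ∎

**Proof of Theorem 4:** The proof is in three steps.

*(a) Sufficiency.* When the guess is the tag, the two inequalities in (3) are equivalent to
$$\Big(1+\frac1{\lambda_R}\Big)\frac x{1-x}\le\frac{\pi(F)}{\pi(R)},\qquad\Big(1+\frac1{\lambda_F}\Big)\frac{1-y}y\le\frac{\pi(R)}{\pi(F)} .$$
The warning (6) makes the first an equality. By (4), $(1-y)/y\le(1-x)/(\Delta x)$, so (5) gives the second. The bound on $E_u[L_n]$ follows from Lemma 3 below.

*(b) Necessity.* Take $(\omega,T)$ satisfying (3) for $\pi(F)=t$. Let $P$ and $Q$ be the probabilities of the guess $F$ on a real and on a fake post. Since $x\le y\le\Delta x$,
$$Q-P\le(y-x)T(F|F)\le(\Delta-1)w,\qquad w:=\min\{x,P\}.$$
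Put $s:=1+(1-t)/\lambda_R$. Inequality (3) for $R$ reads $P+(s-1)x\le t$. It implies $w\le t/s$ and $Q\le t+(\Delta-s)w$. Hence $Q/t\le\max\{1,\Delta/s\}$.

The same inequality shows that $x\to0$, and so $y\to0$, as $t\to0$. Inequality (3) for $F$ reads $Q/t\ge1+(1-y)/\lambda_F$. Letting $t\to0$ gives (5).

*(c) The overhead.* Let (1) hold with $\phi:=\phi(n)\ge1$. Call an epoch *high* if $y(\omega_k)>1/2$. Let $\mathcal E$ be the event that at most $j:=\lceil4\Delta\phi\rceil$ of the $n$ epochs are high.

On an unattacked real post, $\sum_kE_R[y(\omega_k)]\le\Delta\phi$. By Markov's inequality, $P_R(\mathcal E)\ge1/2$.

On a fake post, let the adversary take the first $j$ high epochs, and insert $F$ w.p. $x(\omega_k)$ and $R$ otherwise. Stop both processes when a $(j+1)$-th high warning appears. Before this time, the conditional laws of the tags differ only at epochs that are not high. There, the relative entropy of the real law with respect to the fake law is at most $(y-x)^2/(y(1-y))\le2y$.

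The total relative entropy is therefore at most $2\Delta\phi$. By the data-processing inequality,
$$\tfrac12\log\frac1{P_F(\mathcal E)}-\log2\le2\Delta\phi .$$
On $\mathcal E$, the fake post has $L_n\ge(n-j)/2$. So (1) gives $(n-j)e^{-4\Delta\phi}/8\le\lambda_Fj+\phi$. Hence $\phi=\Omega(\log n)$. ∎

**Lemma 3.** *Let $\mathcal T=\mathcal U$, and use the prices (2) with $G_k$ equal to the tag. Suppose each $na$-user tags the $u$-post correctly with a conditional probability $p$ satisfying $p\ge\pi_k(u)(1+(1-p)/\lambda)$. Let $m:=E_u[M_n]$. Then the expected number of mis-tags by $na$-users is at most*
$$\lambda m+O\big(\sqrt{Km\log n}+K\log n\big),$$
*where the constant depends only on $\lambda$.*

*Proof.* At the epoch of an $na$-user, the conditional mean of $\zeta_k$ in (9) is at least $\big(1-(1+2\lambda)\epsilon\big)(1-p)/\lambda$. Hence
$$\big(1-(1+2\lambda)\epsilon\big)E_u[L_n]/\lambda\le(1+\epsilon)m+C_0K\log n/\epsilon .$$
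The prices do not depend on $\epsilon$, so we may take $\epsilon=\min\{1/(2+4\lambda),\sqrt{K(\log n)/m}\}$. ∎

**Proof of Theorem 5:** *Necessity.* On an unattacked real post, the expected number of $F$-tags is at most $\delta n+o(n)$.

On a fake post, consider the attack that admits an $na$-user w.p. $x(\omega_k)/y(\omega_k)\ge1/\Delta$, where $0/0:=1$, and otherwise inserts $R$. The tags then have the same law as on the unattacked real post. Every $F$-tag comes from an $na$-user. So $E_F[N_n-L_n]\le\delta n+o(n)$ and $E_F[N_n]\ge n/\Delta$. Thus
$$E_F[L_n-(1-\theta)N_n]\ge(\theta/\Delta-\delta)n-o(n).$$
Without an attack, the left side is at least $-(1-\theta)n$.

Run the attack w.p. $p:=\min\{1,\mu_a\Delta/(\Delta-1)\}$, which respects the budget. Success requires
$$p(\theta/\Delta-\delta)\le(1-p)(1-\theta).$$
If $\rho\ge\Delta-1$, then $p=1$ and this says $\theta\le\Delta\delta$. Otherwise it rearranges to $(1-\Delta\delta)\rho/(\Delta-1)\le1-\theta$. In both cases we obtain (7).

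*Sufficiency.* If $\Delta\delta\ge1$ or $\rho\ge\Delta-1$, the constant warning with $x=\delta$ suffices. Otherwise, define
$$Y_k:=\sum_{j\le k}\Big(\frac{1_{\{j\text{-th tag is }F\}}}{x(\omega_j)}-1\Big).$$
At epoch $k$, show the *low* warning, with $x=\delta$, if $Y_{k-1}\le k^{2/3}$. Otherwise show the *high* warning, with $x=1/\Delta$ and $y=1$.

On a real post, $Y$ is a supermartingale with bounded increments, because the adversary inserts only $R$. By Azuma's inequality, the expected number of high epochs is $O(1)$. Hence $E_R[L_n]\le\delta E_R[N_n]+O(1)$.

On a fake post, an $na$-user at a high epoch causes no loss and increases $Y$. Each inserted tag decreases $Y$ by one. Let $\tau\le n$ be the last low epoch. The increments due to $na$-users at low epochs then sum to at most
$$Y_\tau+M_n\le n^{2/3}+1/\delta+M_n .$$
Each such increment has conditional mean $\Delta-1$, and each such user causes a loss $1-\Delta\delta$. Therefore
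$$E_F[L_n]\le\frac{1-\Delta\delta}{\Delta-1}E_F[M_n]+o(n).$$
Since $E_F[M_n]\le\rho E_F[N_n]$, inequality (7) completes the proof. ∎

**Proof of Theorem 6:** (i) Let $p_i:=\alpha_i\pi_k(i)/\sum_j\alpha_j\pi_k(j)$ be the law of the tag of an $na$-user. Then
$$\frac{p_u}{\pi_k(u)}=\sum_ip_i\frac{\alpha_u}{\alpha_i}\ge1+(\Gamma-1)(1-p_u).$$
Apply Lemma 3 with $\lambda=1/(\Gamma-1)$.

(ii) Put $\sigma:=(1-1/K)(1-1/\Gamma)$. For $u\ne i$,
$$r_u(i|\omega)\le\omega_i\le r_i(i|\omega)=\frac{\Gamma\omega_i}{1+(\Gamma-1)\omega_i}.$$
The last expression is concave in $\omega_i$. So $Z:=\sum_ir_i(i|\omega)$ satisfies
$$1\le Z\le\frac{K\Gamma}{K+\Gamma-1}=\frac1{1-\sigma}.$$

During the first $\lfloor m/\sigma\rfloor\le n$ epochs, let the adversary admit an $na$-user w.p. $1/Z$, and insert $i$ w.p. $\big(r_i(i|\omega)-r_u(i|\omega)\big)/Z$. It inserts nothing afterwards.

Each attacked epoch has an insertion w.p. at most $\sigma$, so $E_u[M_n]\le m$. During the attack, the law of the tags and warnings does not depend on $u$. The probability of an honest mis-tag at an attacked epoch, averaged uniformly over $u$, is
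$$\frac1Z-\frac1K\ \ge\ 1-\sigma-\frac1K\ =\ \frac\sigma{\Gamma-1}.$$
Hence some $u$ has $E_u[L_n]\ge\lfloor m/\sigma\rfloor\,\sigma/(\Gamma-1)\ge(m-1)/(\Gamma-1)$. ∎
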